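\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}

\title{Gaussian zonoids, nodal volumes and a dimensional Bobkov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y$ be a smooth non--degenerate centered Gaussian random field of unit variance on a closed connected manifold of dimension $m\geq2$. We ask whether a deterministic signal $\varphi$ can give $\varphi+Y$ a smaller expected nodal volume than the constant signal with the same expected excursion volume. We prove that it cannot when the metric induced by $Y$ has Ricci curvature at least $m-1$, and we find the equality cases. If $Y$ has zero spatial mean, some signal can, unless $Y$ is the linear field on the round sphere. The first result is a new form of Bobkov's inequality under the same curvature bound, in which the square root is replaced by the mean width of a Gaussian zonoid. It strictly improves the inequality of Barthe and Maurey and implies the logarithmic Sobolev inequality with its sharp dimensional constant.
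\end{abstract}

\maketitle

\section{Introduction}

Let $\xi\in\R^m$ be a standard Gaussian vector and let $s\geq0$. The \emph{Gaussian zonoid} $G(s)$ is the convex body with support function $u\mapsto\frac12\EE|\langle u,se_1+\xi\rangle|$, an instance of a construction of Vitale \cite{Vitale}. Mathis \cite{Mathis} showed that these bodies are uniformly close to ellipsoids. Using his work with Stecconi \cite{ZonSec}, he applied them to the zero sets of non--centered Gaussian random fields (GRFs). The limit shape of $G(s)$ has since appeared in the study of zonoids whose polars are zonoids \cite{RZ,Lonke}.

Throughout, $(M,g)$ is a closed connected Riemannian manifold of dimension $m\geq2$ and $\mu$ is its volume measure, normalized to have mass one. An almost surely smooth centered GRF $Y$ on $M$ is \emph{standard} if $\EE Y(p)^2=1$ and $\EE[\dd_pY\otimes\dd_pY]=g_p$ for all $p$. In other words, $g$ is the metric induced by $Y$ \cite{AT}. Every metric is induced by some standard GRF \cite[Remark~6.4]{ZonSec}. Given a \emph{signal} $\varphi\in C^\infty(M)$, we put
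\[
X:=\varphi+Y,\qquad Z:=X^{-1}(0),\qquad v:=\EE\,\mu\{X>0\}.
\]

In \cite{Mathis} the signal is fixed and the strength of the noise varies. Here we fix the noise and ask \emph{which signal gives the smallest expected nodal volume}. A large constant makes $Z$ disappear, so we prescribe the expected excursion volume $v$. There is then a competition. Where $|\varphi|$ is large zeros are rare, but where $\varphi$ is steep the Gaussian zonoid that counts them is long.

Denote by $\gamma$ and $\Phi$ the standard Gaussian density and distribution function, and let $I:=\gamma\circ\Phi^{-1}$ and $c_m:=\EE\|\xi\|$. The constant signal $\Phi^{-1}(v)$ has expected nodal volume $c_mI(v)\vol_m(M)$. Our main result is that, in positive curvature, no signal does better (Theorem~\ref{thm:nodal}).

\begin{mainthm}\label{A}
If $Y$ is a standard GRF and $\Ric\geq(m-1)g$, then every signal satisfies
\begin{equation}\label{eq:A}
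\EE\vol_{m-1}(Z)\geq c_m\,I(v)\,\vol_m(M).
\end{equation}
Equality holds if and only if $\varphi$ is constant, or $M$ is the unit sphere $S^m\subset\R^{m+1}$ and $\varphi$ is a linear form. If only $\Ric\geq\kappa(m-1)g$ with $0<\kappa<1$, then \eqref{eq:A} holds with an additional factor $\sqrt\kappa$ on the right, and this factor is optimal.
\end{mainthm}

The same theorem bounds the number of common zeros of $m$ independent copies of $\varphi+\tau Y$ for every $\tau>0$. The limit of this number as $\tau\to0$ is computed in \cite{Mathis}. Systems of the form signal plus noise were also studied by Armentano and Wschebor \cite{ArW}, for particular classes of polynomial signals in high dimension. We know of no earlier work on the optimal signal.

The substitution $f=\Phi(\varphi)$ turns Theorem~\ref{A} into a functional inequality, see Corollary~\ref{cor:bobkov}.

\begin{mainthm}\label{B}
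If $\Ric\geq(m-1)g$, then every Lipschitz function $f:M\to[0,1]$ satisfies
\begin{equation}\label{eq:B}
c_m\,I\Big(\int_Mf\,\dd\mu\Big)\leq\int_M\EE\big\|\dd_pf+I(f(p))\,\xi\big\|\,\dd\mu(p),
\end{equation}
where $\xi$ is a standard Gaussian vector of $T_p^*M$. On $S^m$, equality holds for $f(p)=\Phi(\langle a,p\rangle)$, for every $a\in\R^{m+1}$.
\end{mainthm}

Let us compare this with what is known. Bobkov's inequality
\begin{equation}\label{eq:classical}
I\Big(\int f\,\dd\mu\Big)\leq\int\sqrt{I(f)^2+\|\dd f\|^2/\rho}\;\dd\mu
\end{equation}
was proved in \cite{Bobkov} for the Gaussian measure, with $\rho=1$. Under $\Ric\geq(m-1)g$, Bakry and Ledoux \cite{BL} obtained it with $\rho=m-1$. Barthe and Maurey \cite{BM} found the best constant on the sphere, $\rho=c_m^2\in(m-1,m)$, and the L\'evy--Gromov inequality transfers their result to $\Ric\geq(m-1)g$. This constant is forced by hemispheres. Thus no inequality of the form \eqref{eq:classical} can linearize to the sharp spectral gap or the sharp logarithmic Sobolev constant of the sphere, both of which equal $m$.

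Inequality \eqref{eq:B} has no such defect. After division by $c_m$, its integrand is strictly smaller than that of Barthe and Maurey wherever $\dd f\neq0$ and $0<f<1$. It implies the logarithmic Sobolev inequality with constant $m$, and it is still sharp for hemispheres (Proposition~\ref{prop:consequences}). Like the Gaussian inequality, it has a family of smooth extremals joining a constant to an indicator function.

Finally, for fields without a constant component we can say exactly when constant signals are optimal (Theorem~\ref{thm:converse}). No curvature assumption is made here.

\begin{mainthm}\label{C}
Let $Y$ be a standard GRF with $\int_MY\dd\mu=0$ almost surely. Then \eqref{eq:A} holds for all signals if and only if $M$ is isometric to $S^m$ and $Y$ is the linear field $p\mapsto\langle\xi,p\rangle$, with $\xi\in\R^{m+1}$ standard Gaussian.
\end{mainthm}

To prove Theorem~\ref{A} we reduce to one variable by the symmetrization of B\'erard and Meyer \cite{BeMe}. This step uses the L\'evy--Gromov inequality, which we do not reprove. We then classify the minimizers of the deficit, a strategy that Rothaus \cite{Rothaus} used for logarithmic Sobolev inequalities. For a treatment of the Gaussian Bobkov inequality as a control problem, see \cite{BI}. The new point is Lemma~\ref{lem:rigid}: a differential equation satisfied by the mean width of $G(s)$ lets us compare a critical point with its reflection in the equator.

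\section{Mean width of Gaussian zonoids}

Let $\theta$ be uniformly distributed on $S^{m-1}$. As in \cite{Mathis}, we use the function
\[
\lambda(t):=\sqrt{\pi/2}\;\EE|t+\xi_1|=e^{-t^2/2}+t\int_0^te^{-y^2/2}\dd y,
\]
which satisfies $\lambda''=\lambda-t\lambda'=e^{-t^2/2}$. Since $\|y\|$ is a constant multiple of $\EE|\langle y,\theta\rangle|$, the ratio of the mean widths of $G(s)$ and $G(0)$ is
\begin{equation}\label{eq:ell}
\ell(s):=\EE\lambda(s\theta_1)=\frac{\EE\|se_1+\xi\|}{c_m}.
\end{equation}
The function $\ell$ is smooth and even. We define
\begin{equation}\label{eq:AT}
A(s):=\ell''(s)=\EE\big[\theta_1^2e^{-s^2\theta_1^2/2}\big],\qquad T(s):=\ell(s)-s\ell'(s)=\EE\, e^{-s^2\theta_1^2/2}.
\end{equation}

\begin{proposition}[Properties of $\ell$]\label{prop:ell}
The following hold on $[0,\infty)$.
\begin{enumerate}
\item We have $0<A\leq T\leq T(0)=1$ and $T'=-sA$. As $s\to\infty$, $T\to0$ and $c_m\ell'\to1$.
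\item For $s>0$ we have $T=A+(m-1)\ell'/s$.
\item The function $T/A$ is strictly increasing.
\item We have $s/c_m\leq\ell(s)\leq1+s/c_m$ and $\ell(s)\leq1+s^2/(2m)$, and $\ell(s)/s$ is decreasing.
\item As $s\to0$, $\ell(s)=1+\frac{s^2}{2m}-\frac{s^4}{8m(m+2)}+O(s^6)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inequalities $s\leq c_m\ell(s)\leq s+c_m$ are Jensen's inequality and the triangle inequality. The rest of items 1 and 4 follows from these, from \eqref{eq:AT} and from $A\leq A(0)=1/m$. For item 2, the Laplacian of $y\mapsto\ell(\|y\|)=\EE\lambda(\langle y,\theta\rangle)$ is $\EE\lambda''(\langle y,\theta\rangle)=T(\|y\|)$. For item 3, $A/T$ is the mean of $\theta_1^2$ under the law tilted by $e^{-s^2\theta_1^2/2}$. Its derivative is $-s$ times the corresponding variance, which is positive because $m\geq2$. Item 5 follows from $\lambda(t)=1+t^2/2-t^4/24+O(t^6)$ and $\EE\theta_1^4=3/(m(m+2))$.
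\end{proof}

The next lemma is the comparison with the integrand of Barthe and Maurey.

\begin{lemma}\label{lem:BM}
For all $s>0$ we have $\ell(s)<\sqrt{1+s^2/c_m^2}$.
\end{lemma}

\begin{proof}
Since $\ell=T+s\ell'$, by the Cauchy--Schwarz inequality it suffices to show that $N:=T^2+(c_m\ell')^2<1$ on $(0,\infty)$. Proposition~\ref{prop:ell} gives $N(0)=N(\infty)=1$ and
\[
N'=2sAT\Big(\frac{c_m^2}{m-1}\Big(1-\frac AT\Big)-1\Big).
\]
The bracket is strictly increasing. Hence $N$ first decreases strictly and then increases strictly.
\end{proof}

\section{A variational problem on an interval}\label{sec:1d}

Let $\omega_k$ be the volume of the unit sphere $S^k$, so that $c_k=\sqrt{2\pi}\,\omega_{k-1}/\omega_k$. The latitude of a uniform point of $S^m$ has the law $\dd\nu=w\,\dd u$ on $J:=[-\frac\pi2,\frac\pi2]$, where $w(u):=\frac{\omega_{m-1}}{\omega_m}\cos^{m-1}u$. For a Lipschitz function $h$ on $J$ we define the deficit
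\[
\cD_0(h):=\int_J\gamma(h)\,\ell(h')\,\dd\nu-I\Big(\int_J\Phi(h)\,\dd\nu\Big).
\]

\begin{theorem}[The one dimensional inequality]\label{thm:1d}
Every non--decreasing Lipschitz function $h:J\to\R$ satisfies $\cD_0(h)\geq0$. Equality holds if and only if $h$ is constant or $h(u)=z\sin u$ for some $z>0$.
\end{theorem}

\subsection{Monotone critical points}
Writing $s:=h'$, the Euler--Lagrange equation of $\cD_0$ is
\begin{equation}\label{eq:EL}
A(s)\,s'-(m-1)\,\ell'(s)\tan u+T(s)\,h=\Lambda,
\end{equation}
where $\Lambda$ is a constant. With $W:=w\,\gamma(h)$, it can also be written as $(W\ell'(s))'=W(\Lambda-h\ell(s))$. It is invariant under the \emph{reflection} that replaces $h(u)$ by $-h(-u)$ and $\Lambda$ by $-\Lambda$.

By Proposition~\ref{prop:ell}--(2), $h=z\sin u$ solves \eqref{eq:EL} with $\Lambda=0$. Therefore
\[
\frac{\dd}{\dd z}\int_J\gamma(z\sin u)\,\ell(z\cos u)\,\dd\nu=\int_J\big(W\ell'(s)\sin u\big)'\dd u=0 .
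\]
Since also $\int\Phi(z\sin u)\dd\nu=\frac12$, we get
\begin{equation}\label{eq:linear}
\cD_0(z\sin)=0\quad\text{for all }z\geq0 .
\end{equation}
We now show that there are no other increasing arcs with horizontal ends.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $-\frac\pi2\leq a<b\leq\frac\pi2$ and let $h\in C^2(a,b)$ solve \eqref{eq:EL}. Assume that $s>0$, that $s\to0$ at $a$ and at $b$, and that $s/\cos u$ is bounded. Then $(a,b)=(-\frac\pi2,\frac\pi2)$ and $h=z\sin u$ for a constant $z>0$.
\end{lemma}

\begin{proof}
We write $A,T$ for $A(s),T(s)$ and introduce the bounded functions
\[
z:=\frac{s}{\cos u},\qquad r:=h-s\tan u,\qquad q:=\Lambda-Tr,
\]
so that $h=r+z\sin u$. By Proposition~\ref{prop:ell}--(2), equation \eqref{eq:EL} reads $A(s'+s\tan u)=q$. Hence
\begin{equation}\label{eq:zr}
z'=\frac{q}{A\cos u},\qquad r'=-\frac qA\tan u .
\end{equation}
Using $T'(s)=-sA$, and then $r=(\Lambda-q)/T$, we find
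\[
q'=\beta q-\Lambda\frac{As^2}{T}\tan u,\qquad\text{where}\quad\beta:=sr+\Big(\frac TA+\frac{As^2}{T}\Big)\tan u .
\]
Let $\eta>0$ be a solution of $\eta'=-\beta\eta$. Then
\begin{equation}\label{eq:etaq}
(\eta q)'=-\Lambda\,\eta\,\frac{As^2}{T}\tan u .
\end{equation}

We first observe that
\begin{equation}\label{eq:left}
\lim_{u\downarrow a}\eta q\geq0 .
\end{equation}
If $a=-\frac\pi2$, then $\beta\leq C+\tan u$ near $a$, because $T/A\geq1$. Thus $\eta=O(\cos u)$ and the limit is zero. If $a>-\frac\pi2$, then $\eta$ has a finite positive limit at $a$, while $r\to h(a)$ and $q\to\Lambda-h(a)$. In this case we extend all functions to $a$ by continuity. Since $z>0$ and $z(a)=0$, \eqref{eq:zr} shows that $q$ is positive at points arbitrarily close to $a$. This proves \eqref{eq:left}, and also $r(a)\leq\Lambda$. By reflection, $\lim_{u\uparrow b}\eta q\leq0$.

If $\Lambda=0$, then $\eta q$ is constant, so $q\equiv0$. Thus $r\equiv0$, $z$ is a positive constant, and $s$ can only tend to zero at $\pm\frac\pi2$. This is the conclusion of the lemma. By reflection, it remains to show that $\Lambda>0$ is impossible. Assume $\Lambda>0$. We will use two facts.

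\smallskip
(i) \emph{The function $q$ is not bounded below by a positive constant near $b$.} Otherwise $z'\geq\delta/\cos u$ near $b$ for some $\delta>0$. If $b<\frac\pi2$, this contradicts the fact that $z>0$ tends to zero at $b$. If $b=\frac\pi2$, it contradicts the boundedness of $z$.

(ii) \emph{There is no $u_1\in[a,b)$ with $u_1\geq0$ and $r(u_1)<\Lambda$.} Indeed, wherever $r<\Lambda$ and $u\geq0$, we have $q\geq\Lambda-\max(r,0)>0$, and so $r'\leq0$. We would therefore have $r\leq r(u_1)$ and $q\geq\Lambda-\max(r(u_1),0)$ on $[u_1,b)$, contradicting (i).
\smallskip

Suppose that $a\geq0$. By \eqref{eq:etaq}, $\eta q$ is decreasing, and we saw that it is positive somewhere. Hence $q(a)>0$, that is $r(a)<\Lambda$, contradicting (ii). So $a<0$, and \eqref{eq:etaq} and \eqref{eq:left} give $q>0$ on $(a,b)\cap(-\frac\pi2,0]$. If $b\leq0$, then $z$ is increasing and cannot tend to zero at $b$. Thus $a<0<b$.

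We now compare the two sides of the equator. Let $c:=\min(-a,b)$, and for $u\in[0,c)$ write $\bar k(u):=k(-u)$ for any function $k$. Put
\[
y:=\frac qA=\frac{T(s)}{A(s)}\Big(\frac{\Lambda}{T(s)}-r\Big),\qquad D:=\bar r-r .
\]
We know that $\bar y>0$, and by \eqref{eq:zr},
\[
(z-\bar z)'=\frac{y+\bar y}{\cos u},\qquad D'=(y-\bar y)\tan u,\qquad z(0)=\bar z(0),\quad D(0)=0 .
\]
Let $c'\in(0,c]$ be maximal such that $y>0$ on $[0,c')$. On $(0,c')$ we have $z>\bar z$, hence $s>\bar s$. The functions $T/A$ and $\Lambda/T$ are increasing, and $\Lambda/T(\bar s)-\bar r>0$. Therefore
\begin{equation}\label{eq:compare}
y=\frac{T(s)}{A(s)}\Big(\frac{\Lambda}{T(s)}-\bar r\Big)+\frac{T(s)}{A(s)}D>\bar y+\frac{T(s)}{A(s)}D .
\end{equation}
Thus $D'>\frac TA D\tan u$, and since $D(0)=0$ we obtain $D>0$. It follows that $y>\bar y$ and $D'>0$ on $(0,c')$. If $c'<c$, then $y(c')\geq\bar y(c')>0$, which contradicts maximality. Hence $c'=c$.

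So $D$ is positive and increasing on $(0,c)$, and \eqref{eq:compare} gives $q>T(s)D\geq T(\sup s)D$ there. If $c=b$, this contradicts (i). Otherwise $c=-a<b$, so $a>-\frac\pi2$ and $r(c)<r(a)\leq\Lambda$. This contradicts (ii).
\end{proof}

\subsection{Minimizers}
Since $\ell$ grows only linearly, minimizing sequences of $\cD_0$ may develop jumps. We therefore bound both $h$ and $h'$, and show that the second bound is never reached.

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Fix $K>0$ and put $C_K:=e^{K^2/2}/\cos^{m-1}(1)$. Let $S$ be any number large enough that
\begin{equation}\label{eq:S}
T(S)\,e^{4K^2C_K}<T(2K).
\end{equation}
In particular $S>2K$. Let $\mathcal C$ be the set of Lipschitz functions $h:J\to[-K,K]$ with $0\leq h'\leq S$. By the Arzel\`a--Ascoli theorem and the convexity of $\ell$, the functional $\cD_0$ attains its minimum on $\mathcal C$. We will show that every minimizer $h$ is constant or equal to $z\sin u$. This suffices: the minimum is then zero by \eqref{eq:linear}, and every non--decreasing Lipschitz function lies in such a set $\mathcal C$.

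\emph{Step 1: the optimality conditions.} Put $s:=h'$, $W:=w\gamma(h)$ and $\Lambda:=\Phi^{-1}(\int\Phi(h)\dd\nu)$. Since $I'=-\Phi^{-1}$, the derivative of $\cD_0$ at $h$ is
\[
\delta(\psi):=\int_JW\big[\ell'(s)\psi'+(\Lambda-h\ell(s))\psi\big]\dd u .
\]
Consider the convex set of Lipschitz functions $\psi$ with $0\leq s+\psi'\leq S$. On this set, $\delta(\psi)\geq0$ under the two affine constraints $(h+\psi)(-\frac\pi2)\geq-K$ and $(h+\psi)(\frac\pi2)\leq K$. Both constraints hold strictly for $\psi=-h$. The Kuhn--Tucker theorem \cite[Section~8.3]{Luenberger} therefore gives $\alpha_\pm\geq0$ such that
\[
\delta(\psi)-\alpha_-\psi(-\tfrac\pi2)+\alpha_+\psi(\tfrac\pi2)\geq0\quad\text{whenever }0\leq s+\psi'\leq S .
\]
Define $P(u):=-\alpha_-+\int_{-\pi/2}^uW(\Lambda-h\ell(s))$, and $p:=P/W$ in the interior of $J$. Constant functions $\psi$ give $P(\frac\pi2)=-\alpha_+$, so $P\leq0$ at both ends of $J$. After an integration by parts the inequality becomes $\int_JW(\ell'(s)-p)\psi'\dd u\geq0$. Hence, almost everywhere, $s(u)$ minimizes $\sigma\mapsto\ell(\sigma)-p(u)\sigma$ on $[0,S]$. Explicitly,
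\begin{equation}\label{eq:clamp}
s=\begin{cases}0&\text{if }p\leq0,\\ (\ell')^{-1}(p)&\text{if }0\leq p\leq\ell'(S),\\ S&\text{if }p\geq\ell'(S).\end{cases}
\end{equation}
This is a Lipschitz function of $p$. Consequently, in the interior of $J$, $s$ is continuous and $h$ and $p$ are $C^1$.

The minimum value $\tau:=\ell(s)-ps$ is a $C^1$ function of $p$ with derivative $-s$. Using $W'/W=-(m-1)\tan u-hs$, we obtain
\begin{equation}\label{eq:p}
\tau'=-sp',\qquad p'=\Lambda-h\tau+(m-1)p\tan u .
\end{equation}
Thus $p$ is $C^2$, and one more differentiation gives
\begin{equation}\label{eq:pp}
(Wp')'=W\Big(\frac{(m-1)p}{\cos^2u}-s\tau\Big).
\end{equation}

Assume that $h$ is not constant, and let $(a,b)$ be a connected component of $\{p>0\}=\{s>0\}$. At an endpoint in the interior of $J$, $p$ vanishes. If $a=-\frac\pi2$, then $P(a)=0$, because $P(a)\leq0$ and $P>0$ on $(a,b)$. Near $a$ we then have $P=O(\int_a^uw)=O(w\cos u)$, so $p=O(\cos u)$. The same holds if $b=\frac\pi2$. In all cases $p$ and $s$ tend to zero at $a$ and $b$, and $s/\cos u$ is bounded on $(a,b)$.

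\emph{Step 2: we have $p<\ell'(S)$ on $(a,b)$.} Let $u_0$ be a maximum point of $p$ in $(a,b)$, and suppose that $p(u_0)\geq\ell'(S)$. By reflection we may assume $u_0\leq0$. We have $p'(u_0)=0$, $s(u_0)=S$ and $\tau(u_0)\leq T(S)$.

Let $u_1\in(u_0,b)$ be the first point after $u_0$ at which $s=2K$. Since $\int_Js\leq2K$, we have $u_1\leq u_0+1\leq1$. Therefore $W(x)\leq C_KW(u)$ whenever $u_0\leq x\leq u\leq u_1$. Writing $\tau^+:=\max(\tau,0)$, we deduce from \eqref{eq:pp} that $-p'(u)\leq C_K\int_{u_0}^us\tau^+$ on $[u_0,u_1]$. The first equation in \eqref{eq:p} then gives
\[
\tau^+(u)\leq T(S)+2KC_K\int_{u_0}^us\,\tau^+ .
\]
By Gr\"onwall's lemma, $\tau(u_1)\leq T(S)e^{4K^2C_K}$. But $p(u_1)=\ell'(2K)$, so $\tau(u_1)=T(2K)$. This contradicts \eqref{eq:S}.

\emph{Step 3: conclusion.} By Step 2 and \eqref{eq:clamp}, we have $p=\ell'(s)$ and $\tau=T(s)$ on $(a,b)$. Hence $h$ is $C^2$ there, and the second equation in \eqref{eq:p} is \eqref{eq:EL}. By Lemma~\ref{lem:rigid}, $h=z\sin u$ on $J$.
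\end{proof}

\section{Application to Bobkov's inequality}

For $\varphi\in C^\infty(M)$ we define
\[
\cB(\varphi):=\int_M\gamma(\varphi)\,\ell(\|\dd\varphi\|)\,\dd\mu,\qquad\cV(\varphi):=\int_M\Phi(\varphi)\,\dd\mu,
\]
and $\cD(\varphi):=\cB(\varphi)-I(\cV(\varphi))$. In this section we assume that $\Ric\geq(m-1)g$, and we use two classical results.

The first is the L\'evy--Gromov inequality \cite[Appendix~C]{Gromov}: if $\Omega\subset M$ has smooth boundary and $\mu(\Omega)=\nu([-\frac\pi2,u])$, then $\vol_{m-1}(\partial\Omega)\geq w(u)\vol_m(M)$. The second is Cheng's theorem \cite{Cheng}: if the diameter of $M$ is at least $\pi$, then $M$ is isometric to $S^m$.

\begin{theorem}[The inequality on a manifold]\label{thm:main}
If $\Ric\geq(m-1)g$, then $\cD(\varphi)\geq0$ for all $\varphi\in C^\infty(M)$. Equality holds if and only if $\varphi$ is constant, or $M$ is isometric to $S^m$ and $\varphi$ is a linear form.
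\end{theorem}

\begin{proof}
Constants give equality, and so do linear forms on $S^m$, by \eqref{eq:linear}. Let $\varphi$ be non--constant, and let $h:J\to[\min\varphi,\max\varphi]$ be a non--decreasing function whose law under $\nu$ is the law of $\varphi$ under $\mu$. Define $U(t)\in J$ by $\nu([-\frac\pi2,U(t)])=\mu\{\varphi<t\}$. By the coarea formula, Sard's theorem and the L\'evy--Gromov inequality, every Borel function $\chi\geq0$ satisfies
\begin{equation}\label{eq:coarea}
\int_M\chi(\varphi)\|\dd\varphi\|\,\dd\mu\geq\int_{\min\varphi}^{\max\varphi}\chi(t)\,w(U(t))\,\dd t .
\end{equation}

Let $u_1<u_2$ be interior points of $J$ and let $\chi$ be the indicator function of $(h(u_1),h(u_2))$. On this interval $U$ takes values in $[u_1,u_2]$, and $\int\chi(\varphi)\dd\mu\leq\nu([u_1,u_2])$. Thus \eqref{eq:coarea} gives
\[
(h(u_2)-h(u_1))\min_{[u_1,u_2]}w\leq\|\dd\varphi\|_\infty\,(u_2-u_1)\max_{[u_1,u_2]}w .
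\]
Subdividing, we see that $h$ is $\|\dd\varphi\|_\infty$--Lipschitz in the interior of $J$, and we take it continuous at the endpoints. Since $U(h(u))=u$ whenever $h'(u)>0$, the right hand side of \eqref{eq:coarea} equals $\int_J\chi(h)h'\dd\nu$.

Put $\sigma(t):=h'(u)$ if $h^{-1}(t)$ is a single point $u$ at which $h$ is differentiable, and $\sigma(t):=0$ otherwise. Then $\sigma\circ h=h'$ almost everywhere. By strict convexity,
\[
\ell(\|\dd\varphi\|)\geq T(\sigma(\varphi))+\ell'(\sigma(\varphi))\,\|\dd\varphi\|,
\]
with equality only where $\|\dd\varphi\|=\sigma(\varphi)$. We multiply by $\gamma(\varphi)$, integrate, and apply \eqref{eq:coarea} with $\chi=\gamma\cdot(\ell'\circ\sigma)$. This yields
\[
\cB(\varphi)\geq\int_J\gamma(h)\big(T(h')+\ell'(h')h'\big)\dd\nu=\int_J\gamma(h)\,\ell(h')\,\dd\nu .
\]
Hence $\cD(\varphi)\geq\cD_0(h)\geq0$, by Theorem~\ref{thm:1d}.

If $\cD(\varphi)=0$, then $h=z\sin u$ with $z>0$, and $\|\dd\varphi\|^2=z^2-\varphi^2$ almost everywhere, hence everywhere. So $k:=\arcsin(\varphi/z)$ is $1$--Lipschitz, and it takes the values $\pm\frac\pi2$ at some points $p_\pm$. By Cheng's theorem $M=S^m$, and $p_-=-p_+$. Finally,
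\[
\tfrac\pi2-\operatorname{dist}(p,p_+)\leq k(p)\leq\operatorname{dist}(p,p_-)-\tfrac\pi2 ,
\]
and the two bounds coincide. Thus $\varphi(p)=z\langle p,p_+\rangle$.
\end{proof}

\begin{corollary}[Dimensional Bobkov inequality]\label{cor:bobkov}
If $\Ric\geq(m-1)g$, then \eqref{eq:B} holds for every Lipschitz $f:M\to[0,1]$. A smooth $f:M\to(0,1)$ gives equality if and only if it is constant, or $M$ is isometric to $S^m$ and $f=\Phi(\langle a,\cdot\rangle)$ for some $a\in\R^{m+1}$.
\end{corollary}

\begin{proof}
If $f=\Phi(\varphi)$ with $\varphi$ smooth, then by \eqref{eq:ell} the integrand in \eqref{eq:B} is $c_m\gamma(\varphi)\ell(\|\dd\varphi\|)$, and Theorem~\ref{thm:main} applies. In general, approximate $f$ uniformly and in $W^{1,1}$ by smooth functions with values in $(0,1)$. Both sides of \eqref{eq:B} pass to the limit.
\end{proof}

The first three statements below are known, see \cite{BM}, \cite[Section~5.7]{BGL} and \cite{Gromov} respectively. We record that they all follow from the single inequality \eqref{eq:B}.

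\begin{proposition}[Consequences and optimality]\label{prop:consequences}
Under $\Ric\geq(m-1)g$, inequality \eqref{eq:B} implies the following.
\begin{enumerate}
\item Inequality \eqref{eq:classical} holds with $\rho=c_m^2$.
\item Every smooth $F>0$ with $\int F\dd\mu=1$ satisfies $\int F\log F\,\dd\mu\leq\frac1{2m}\int\|\dd F\|^2/F\,\dd\mu$.
\item Every $\Omega\subset M$ with smooth boundary and $\mu(\Omega)=\frac12$ satisfies $\vol_{m-1}(\partial\Omega)\geq\frac{\omega_{m-1}}{\omega_m}\vol_m(M)$.
\end{enumerate}
Moreover, on $S^m$ the inequality $\cD\geq0$ fails if $\ell$ is replaced by any other continuous function $\tilde\ell\leq\ell$ on $[0,\infty)$.
\end{proposition}

\begin{proof}
Item 1 follows from Lemma~\ref{lem:BM}. For item 2, the bound $\ell(s)\leq1+s^2/(2m)$ gives
\[
I\Big(\int f\dd\mu\Big)-\int I(f)\dd\mu\leq\frac1{2m}\int\frac{\|\dd f\|^2}{I(f)}\dd\mu .
\]
Take $f=\varepsilon F$. By Taylor's formula and $I''=-1/I$, the left hand side equals $\varepsilon^2\int_M\int_1^F\frac{F-y}{I(\varepsilon y)}\dd y\,\dd\mu$. Multiply by $I(\varepsilon)/\varepsilon^2$ and let $\varepsilon\to0$. Since $I(\varepsilon y)/I(\varepsilon)\to y$ locally uniformly in $y>0$, and $\int_1^F\frac{F-y}y\dd y=F\log F-F+1$, item 2 follows.

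For item 3, bound the integrand in \eqref{eq:B} by $\|\dd f\|+c_mI(f)$, let $f$ approximate the indicator function of $\Omega$, and use $c_mI(\frac12)=\omega_{m-1}/\omega_m$.

For the last statement, note that $\cD(z\langle e_1,\cdot\rangle)=0$ for all $z>0$, and that the norm of the differential of this function takes every value in $[0,z]$.
\end{proof}

\section{Optimal signals for Gaussian random fields}

We return to the field $X=\varphi+Y$, with $Y$ a standard GRF on $(M,g)$. Its expected excursion volume is $v=\cV(\varphi)$, by Fubini's theorem. We use the Kac--Rice formula in the following form, see \cite[Chapter~6]{AW} or \cite[Theorem~A]{ZonSec}. If $H:M\to\R^k$, $k\leq m$, is a smooth GRF and each $H(p)$ has a density $\rho_p$, then
\[
\EE\vol_{m-k}(H^{-1}(0))=\int_M\rho_p(0)\,\EE\big[\|\dd_pH_1\wedge\cdots\wedge\dd_pH_k\|\;\big|\;H(p)=0\big]\dd M(p).
\]

\begin{proposition}[Expected volumes]\label{prop:KR}
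Let $1\leq k\leq m$ and let $Z^{(1)},\ldots,Z^{(k)}$ be independent copies of $Z$. Then
\[
\EE\vol_{m-k}\big(Z^{(1)}\cap\cdots\cap Z^{(k)}\big)=\sqrt{2\pi}\,\frac{\omega_{m-k}}{\omega_m}\vol_m(M)\,\cB(\sqrt k\,\varphi).
\]
In particular $\EE\vol_{m-1}(Z)=c_m\vol_m(M)\,\cB(\varphi)$.
\end{proposition}

\begin{proof}
Apply to the field $(\varphi+Y^{(i)})_{i\leq k}$ an orthogonal matrix with first row $k^{-1/2}(1,\ldots,1)$. The zero set does not change, and the new field has the law of $H=(\sqrt k\varphi+Y^{(1)},Y^{(2)},\ldots,Y^{(k)})$. Since the variance is constant, $H(p)$ and $\dd_pH$ are independent. Moreover $\rho_p(0)=(2\pi)^{-(k-1)/2}\gamma(\sqrt k\varphi(p))$. By Gram--Schmidt orthogonalization, the expected norm of the wedge product is $c_m\ell(\sqrt k\|\dd_p\varphi\|)\,c_{m-1}\cdots c_{m-k+1}$. We conclude with $c_j=\sqrt{2\pi}\,\omega_{j-1}/\omega_j$.
\end{proof}

Thus \eqref{eq:A} is the inequality $\cD(\varphi)\geq0$, and Theorem~\ref{A} is the case $k=1$ of the next result.

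\begin{theorem}[Lower bound for nodal volumes]\label{thm:nodal}
Let $Y$ be a standard GRF and assume that $\Ric\geq\kappa(m-1)g$, with $0<\kappa\leq1$. For every $\varphi\in C^\infty(M)$ and $1\leq k\leq m$,
\[
\EE\vol_{m-k}\big(Z^{(1)}\cap\cdots\cap Z^{(k)}\big)\geq\sqrt{2\pi\kappa}\;\frac{\omega_{m-k}}{\omega_m}\vol_m(M)\;I\big(\cV(\sqrt k\,\varphi)\big).
\]
For $\kappa=1$, equality holds if and only if $\varphi$ is constant, or $M$ is isometric to $S^m$ and $\varphi$ is a linear form. For every $\kappa$, the constant is optimal on the round sphere of radius $\kappa^{-1/2}$.
\end{theorem}

\begin{proof}
For $\kappa=1$, combine Proposition~\ref{prop:KR} and Theorem~\ref{thm:main}. In general, Theorem~\ref{thm:main} applies to the metric $\kappa g$, for which the norm of $\dd\varphi$ is $\|\dd\varphi\|/\sqrt\kappa$. Since $\ell(s)/s$ is decreasing, $\ell(s)\geq\sqrt\kappa\,\ell(s/\sqrt\kappa)$. Hence $\cB\geq\sqrt\kappa\,I\circ\cV$.

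On the sphere of radius $\kappa^{-1/2}$, take $\varphi=z\sin u$, where $u$ is the latitude. Then $\cV(\varphi)=\frac12$. By Proposition~\ref{prop:ell}--(4) we have $\ell(\sqrt\kappa s)\leq1+\sqrt\kappa\,\ell(s)$, so \eqref{eq:linear} gives
\[
\cB(\varphi)\leq\sqrt\kappa\,I(\tfrac12)+\int_J\gamma(z\sin u)\dd\nu .
\]
The last integral tends to zero as $z\to\infty$.
\end{proof}

\begin{remark}
Let $\kappa=1$ and suppose that $\varphi$ and $-\varphi$ have the same law under $\mu$. Applying the theorem to $\varphi/\tau$, we find that for every $\tau>0$, $m$ independent copies of $\varphi+\tau Y$ have on average at least $2\vol_m(M)/\omega_m$ common zeros. This is the number obtained with no signal. The case $\kappa=1/d$ covers Kostlan polynomials of degree $d$ on the sphere.
\end{remark}

We end with the converse, which is Theorem~\ref{C}. Its first step is the classical link between first eigenfunctions and minimal immersions into spheres, see \cite{Takahashi}.

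\begin{theorem}[Fields with zero spatial mean]\label{thm:converse}
Let $Y$ be a standard GRF on $(M,g)$ with $\int_MY\dd\mu=0$ almost surely. Then $\cD\geq0$ on $C^\infty(M)$ if and only if $M$ is isometric to $S^m$ and $Y$ is the linear field.
\end{theorem}

\begin{proof}
One implication is Theorem~\ref{thm:main}. For the other, assume $\cD\geq0$.

\emph{Step 1: $Y$ is a first eigenfunction.} Let $b\in\R$ and let $\psi$ be smooth with $\int\psi\,\dd\mu=0$. A Taylor expansion, using Proposition~\ref{prop:ell}--(5) and $I'(\Phi(b))=-b$, gives
\begin{equation}\label{eq:taylor}
\frac{\cD(b+t\psi)}{\gamma(b)}=\frac{t^2}2\int\Big(\frac{\|\dd\psi\|^2}m-\psi^2\Big)\dd\mu+bt^3\int\Big(\frac{\psi^3}3-\frac{\psi\|\dd\psi\|^2}{2m}\Big)\dd\mu+O(t^4).
\end{equation}
Hence $\int\|\dd\psi\|^2\dd\mu\geq m\int\psi^2\dd\mu$, and equality forces $\Delta\psi=-m\psi$. For such an eigenfunction, $\int\psi\|\dd\psi\|^2\dd\mu=\frac m2\int\psi^3\dd\mu$. The right hand side of \eqref{eq:taylor} is then $\frac{b}{12}t^3\int\psi^3\dd\mu+O(t^4)$, so $\int\psi^3\dd\mu=0$.

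Since $\EE\int\|\dd Y\|^2\dd\mu=m=m\,\EE\int Y^2\dd\mu$, we conclude that $\Delta Y=-mY$ almost surely. The eigenspace is finite dimensional. We can therefore write $Y=\langle\zeta,\iota\rangle$, where $\zeta\in\R^{N+1}$ is a standard Gaussian vector and the components of $\iota:M\to\R^{N+1}$ are eigenfunctions. As $Y$ is standard, $\iota$ is an isometric immersion into $S^N$.

\emph{Step 2: these eigenfunctions are almost extremal.} For $a\in\R^{N+1}$ put $\psi_a:=\langle a,\iota\rangle$. The function $\Phi-\frac12$ is odd with bounded fifth derivative, and $\int\psi_a\dd\mu=\int\psi_a^3\dd\mu=0$. Hence
\begin{equation}\label{eq:V}
\big|\cV(t\psi_a)-\tfrac12\big|\leq C|t|^5\|a\|^5 .
\end{equation}
At each point, $\psi_\zeta$ and $\dd\psi_\zeta$ are independent and standard Gaussian. So $\EE\gamma(t\psi_\zeta)=\gamma(0)/\sqrt{1+t^2}$ and $\EE\ell(t\|\dd\psi_\zeta\|)=\sqrt{1+t^2}$, which gives $\EE\cB(t\psi_\zeta)=I(\frac12)$. Since $0\leq I(\frac12)-I(x)\leq C(x-\frac12)^2$ on $[0,1]$, we get $\EE\cD(t\psi_\zeta)=O(t^{10})$. By Fatou's lemma, for almost every $a$ there is a sequence $t_j\downarrow0$ with $\cD(t_j\psi_a)=O(t_j^{10})$.

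Fix such an $a$ and a function $\chi\in C^\infty(M)$. The function $(t,\varepsilon)\mapsto\cD(t\psi_a+\varepsilon\chi)$ is smooth and non--negative. Evaluating it at $(t_j,\pm t_j^5)$, we see that the first variation satisfies
\begin{equation}\label{eq:small}
\cD'(t_j\psi_a)\chi=O(t_j^5).
\end{equation}

\emph{Step 3: $\iota$ is totally geodesic.} Let $L(y):=\ell(\|y\|)$. By Proposition~\ref{prop:ell}--(2), the trace of $\Hess L(y)$ is $T(\|y\|)$. An integration by parts therefore gives
\[
\cD'(\varphi)\chi=\int_M\gamma(\varphi)\,\chi\,\Big[\Phi^{-1}(\cV(\varphi))-\big\langle\Hess L(\dd\varphi),\nabla^2\varphi+\varphi g\big\rangle\Big]\dd\mu .
\]
By Proposition~\ref{prop:ell}--(5),
\[
\Hess L(y)=\frac{\mathrm{Id}}m-\frac{\|y\|^2\,\mathrm{Id}+2\,y\otimes y}{2m(m+2)}+O(\|y\|^4).
\]
The tensor $Q_a:=\nabla^2\psi_a+\psi_ag$ is trace free. Together with \eqref{eq:V}, this yields
\[
\cD'(t\psi_a)\chi=\frac{\gamma(0)\,t^3}{m(m+2)}\int_M\chi\,Q_a(\nabla\psi_a,\nabla\psi_a)\,\dd\mu+O(t^5).
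\]
Comparing with \eqref{eq:small}, we obtain $Q_a(\nabla\psi_a,\nabla\psi_a)\equiv0$ for almost every $a$, and by continuity for all $a$.

Now $Q_a=\langle a,\II\rangle$, where $\II$ is the second fundamental form of $\iota$ in $S^N$. Given $e\in T_pM$, choose $a=\dd_p\iota(e)+\II(e,e)$. Then $\nabla\psi_a(p)=e$, so $\|\II(e,e)\|^2=0$. Thus $\iota$ is totally geodesic, and it is a Riemannian covering of a great $m$--sphere. Since $m\geq2$, it is an isometry onto this sphere, and $Y=\langle\zeta,\iota\rangle$ is the linear field.
\end{proof}

\begin{remark}
The expansion \eqref{eq:taylor} does not involve $Y$. It shows that, for any standard GRF, \eqref{eq:A} fails for some signal as soon as the first non--zero eigenvalue of $-\Delta$ is less than $m$. Among round spheres, \eqref{eq:A} therefore holds for all signals exactly when the radius is at most one.
\end{remark}

\end{document}
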